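\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{The worst-case Hessian for a linear model of diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $p$-dimensional diffusion with drift $\Theta\phi(X_t)$, where $\phi$ is bounded and acts coordinatewise, observed up to time $T$. Error bounds for the Dantzig selector in this model involve the compatibility factor and the restricted eigenvalue of the Hessian, which are assumed not to degenerate. We determine their worst-case orders. Suppose that each row of $\Theta$ has at most $S$ nonzero entries and $l_1$ norm at most $K$, and that no single coordinate saturates. Then the squared compatibility factor is at least of order $1/K$ once $T\gtrsim S\log p$. For fixed $K$, analytic $\phi$ and $T\gtrsim S^3\log p$, the squared restricted eigenvalue is at least of order $(\log S)^{-3}$. Both orders are attained. In the latter setting, the minimax entrywise error and the threshold for variable selection are of exact order $\sqrt{(\log S)^3\log p/T}$. This rate is achieved by a correction of the Dantzig selector, which also yields asymptotically normal estimators. No stationarity, ergodicity or mixing is required.
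\end{abstract}

\section{Introduction}
We study the system of stochastic differential equations
\begin{equation}\label{model}
X_t^i=X_0^i+\int_0^t\Theta_i^\top\phi(X_u)\,du+\sigma_iW_t^i,\qquad i=1,\ldots,p,
\end{equation}
where $W^1,\ldots,W^p$ are independent Brownian motions and $\phi(x)=(\phi_1(x_1),\ldots,\phi_p(x_p))^\top$ is known and bounded. The unknown matrix $\Theta$ has rows $\Theta_i$, each with at most $S$ nonzero entries. The data are the values of $X$ at the times $t_k=k\Delta$, $0\le k\le n$, and we put $T=n\Delta$.

Fujimori \cite{F} proved the consistency of the Dantzig selector \cite{CT} in this model for bounded $S$, and deduced variable selection and, by ergodicity, asymptotic normality after refitting. His bounds are expressed through the compatibility factor, the restricted eigenvalue and related factors of the Hessian. He assumes that the compatibility factor stays away from zero \cite[Assumption 4.5]{F}. In regression such an assumption is unavoidable, because the design is arbitrary. In (\ref{model}), however, the design is produced by $\Theta$ itself, and every coordinate has its own noise. This suggests the following question: \emph{how small can a drift matrix make these factors?}

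Later work has left quantities of this kind in the hypotheses or in the bounds. For ergodic Ornstein--Uhlenbeck processes, restricted eigenvalue bounds were proved in \cite{GM,CMP} in terms of the stationary covariance and the speed of mixing. Support recovery for such processes was obtained earlier in \cite{BIM} under an irrepresentable condition. For more general drifts, \cite{APP} assumes strong monotonicity, which a bounded drift never has, together with a restricted eigenvalue bound for the Fisher information. The selection and normality theorems of \cite{MPP} assume stationarity, a concentration inequality and an adaptive irrepresentable condition, and they depend on the smallest eigenvalue of the active block. For discrete-time autoregressions, an eigenvalue bound can be derived from the conditional independence of the coordinates given the previous state \cite{HRW}. That argument does not carry over to (\ref{model}). One sampling step creates a variance of order $\Delta$ only, and over longer times the coordinates interact. Since one coordinate may drive all the others, the operator norm of $\Theta$ can be of order $\sqrt p$.

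Our answer is as follows. Let $\max_i\|\Theta_i\|_1\le K$, and suppose that the sample mean of each $|\phi_j'(X^j)|$ is bounded below. This condition concerns one coordinate at a time and can be read from the data. It holds automatically for $\phi_j=\sin$, for instance.
\begin{itemize}
\item The squared compatibility factor has worst-case order $1/K$, whatever $S$ and $p$ are (Theorem \ref{compat} and Remark \ref{sharpK}).
\item For fixed $K$ and analytic $\phi_j$, the squared restricted eigenvalue has worst-case order $(\log S)^{-3}$ (Theorems \ref{RE} and \ref{REsharp}). Thus the gap between the two conditions, discussed in \cite{vdGB}, occurs in this model and has an exact size.
\item This logarithm cannot be avoided by any estimator. The minimax entrywise error and the smallest coefficient size that permits variable selection are both of order $\sqrt{(\log S)^3\log p/T}$ (Theorems \ref{sup} and \ref{minimax}).
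\end{itemize}
We also obtain an asymptotically normal estimator of each entry when $S$ grows, without ergodicity and without a lower bound on the nonzero coefficients (Theorem \ref{clt}).

Several of our tools are known. Small-ball estimates were used in place of mixing in \cite{SMTJR}, and Maurey's sampling argument was used to pass from sparse vectors to a cone in \cite{O,LM}. Our correction has the form introduced in \cite{ZZ}. The idea of isolating a link by correlating with the fast noise of a node appears in the physics literature \cite{ZCMH}. The extremal exponential sum in Section 4.3 belongs to the theory of M\"untz--Legendre polynomials \cite{BEZ}.

Section 2 gives the setting. Section 3 treats the compatibility factor and the Dantzig selector, and Section 4 treats the restricted eigenvalue. Section 5 contains the corrected estimator and the minimax lower bound. We close with some remarks in Section 6.

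We write $\|\cdot\|_q$ for the $l_q$ norm of a vector, $v_J$ for the restriction of $v$ to an index set $J$, and $\|A\|_\infty$ for the largest absolute entry of a matrix. For sequences indexed by $0\le k<n$ we put
\[
\langle y,y'\rangle=\frac1n\sum_{k=0}^{n-1}y_ky_k',\qquad |y|_n=\langle y,y\rangle^{1/2}.
\]
The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, $\Delta$, $p$, $S$ or the law of $X_0$.

\section{Preliminaries}
Let $W$ be a Brownian motion with respect to a filtration $\{\cF_t\}$, and let $X_0$ be any $\cF_0$-measurable vector. Let $J_i$ be the support of $\Theta_i$, and let $2\le S\le p$. The following conditions are in force throughout.

\begin{assumption}\label{basic}
There are constants $K,L\ge1$ such that, for all $i$ and $j$:
\begin{description}
\item[$(i)$] $\phi_j$ is of class $C^2$, the functions $|\phi_j|,|\phi_j'|,|\phi_j''|$ are bounded by $L$, and $1/L\le\sigma_j\le L$;
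\item[$(ii)$] $\|\Theta_i\|_1\le K$ and $|J_i|\le S$.
\end{description}
\end{assumption}

Put $Y_k=\phi(X_{t_k})$ and $V=n^{-1}\sum_{k=0}^{n-1}Y_kY_k^\top$. Up to a scalar factor, $V$ is the Hessian of the quasi-likelihood of every row.

\begin{defi}
For $J\ne\emptyset$, let $C_J=\{v\ne0:\|v_{J^c}\|_1\le\|v_J\|_1\}$. As in \cite{F}, define
\[
\kappa^2(J)=\inf_{v\in C_J}\frac{|J|\,v^\top Vv}{\|v_J\|_1^2},\quad
RE^2(J)=\inf_{v\in C_J}\frac{v^\top Vv}{\|v\|_2^2},\quad
F_\infty^2(J)=\inf_{v\in C_J}\frac{v^\top Vv}{\|v\|_\infty^2}.
\]
The activity of coordinate $j$ is
\[
a_j=\frac1n\sum_{k=0}^{n-1}|\phi_j'(X^j_{t_k})|.
\]
For a fixed $a\in(0,1)$, we write $\cA$ for the event $\{\min_ja_j\ge a\}$.
\end{defi}

The following standard inequality will replace mixing.

\begin{lem}\label{conc}
Let $N\ge1$. For $k$ in a subset of $\{N,\ldots,n\}$, let $\zeta_k$ be $\cF_{t_k}$-measurable with $E[e^{|\zeta_k|/b}\mid\cF_{t_{k-N}}]\le2$. Then, for $0<x\le n/N$,
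\[
P\left(\Big|\frac1n\sum_k\big(\zeta_k-E[\zeta_k\mid\cF_{t_{k-N}}]\big)\Big|>4b\sqrt{\frac{Nx}{n}}\right)\le2e^{-x}.
\]
\end{lem}
\begin{proof}
By Jensen's inequality, the centred variables $\bar\zeta_k$ satisfy the hypothesis with $2b$ in place of $b$. Expanding the exponential gives $E[e^{\theta\bar\zeta_k}\mid\cF_{t_{k-N}}]\le e^{4b^2\theta^2}$ for $|\theta|\le1/(2b)$. Split the sum into residue classes modulo $N$, apply H\"older's inequality, and condition successively within each class. This gives
\[
Ee^{\theta\sum_k\bar\zeta_k}\le e^{4nNb^2\theta^2},\qquad|\theta|\le\frac1{2Nb}.
\]
Now use Markov's inequality with $\theta=\pm\sqrt{x/(nN)}/(2b)$.
\end{proof}

The next proposition gives conditions under which $\cA$ is likely. For $R\ge1$, put
\[
I_j=\Big\{x\in\R:\int_{x-R}^{x+R}|\phi_j'(y)|\,dy\ge1/R\Big\}.
\]

\begin{prop}\label{active}
There are $a,C>0$, depending only on $K,L,R$, with the following property. If $\Delta\le1$ and $T\ge C\log p$, then with probability at least $1-2/p$ we have $a_j\ge a$ for every $j$ such that at least half of $X^j_{t_0},\ldots,X^j_{t_{n-1}}$ lie in $I_j$.
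\end{prop}
\begin{proof}
Let $N=\lceil1/\Delta\rceil$ and $\tau=N\Delta\in[1,2]$. The Girsanov density which removes the drift of $X^j$ on $[t_{k-N},t_k]$ has conditional second moment at most $e^{2K^2L^4}$. If $X^j_{t_{k-N}}=x\in I_j$, the Cauchy--Schwarz inequality therefore gives
\[
c\le E|\phi_j'(x+\sigma_jW^j_\tau)|\le C\,E\big[|\phi_j'(X^j_{t_k})|\,\big|\,\cF_{t_{k-N}}\big]^{1/2}.
\]
Apply Lemma \ref{conc} to $\zeta_k=|\phi_j'(X^j_{t_k})|$ at level $2\log p$, and note that $N/n\le2/T$.
\end{proof}

For a nonconstant periodic $\phi_j$ we have $I_j=\R$ when $R$ is large, so that nothing is required of the path. For any nonconstant $\phi_j$, such as $\tanh$, the set $I_j$ contains $[-R/2,R/2]$ when $R$ is large. The moment bounds assumed in \cite{F} then make any given coordinate active with probability close to one, for small $a$.

\section{The compatibility factor}
In Sections 3.1 and 3.2 the constants do not depend on $K$, which may grow with $n$.

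\subsection{A small-ball estimate}
We push the coordinates in $J$ in the directions which increase $v^\top\phi$. Measured in $l_\infty$, the response of the system within a short time is small compared with the push, however many coordinates respond.

\begin{lem}\label{ball}
Let $\epsilon\in(0,1)$, $|J|=s\ge1$ and $\|v\|_1=1$. Put $F=v^\top\phi$, $D(x)=\sum_{j\in J}|v_j\phi_j'(x_j)|$ and
\[
\tau=\frac{\epsilon^2}{64L^4K},\qquad\eta=\frac1L\sqrt{\frac\tau s},\qquad\rho=\frac{\epsilon\eta}2,\qquad B=\frac{3L^2}\epsilon.
\]
Then, for every starting point $x\in\R^p$,
\[
E_xD(X_\tau)\le3\epsilon+B\,P_x(|F(X_\tau)|\ge\rho).
\]
\end{lem}
\begin{proof}
Let $z_j=\sign(v_j\phi_j'(x_j))$ for $j\in J$ and $z_j=0$ otherwise. Let $X'$ solve (\ref{model}) with the same $x$ and $W$ and with the additional constant drift $\eta z/\tau$. The density of the law of $X'$ with respect to that of $X$ on $[0,\tau]$ has second moment at most $\exp(L^2s\eta^2/\tau)=e$. Writing $\pi=P_x(|F(X_\tau)|\ge\rho)$, we obtain
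\[
P_x(|F(X'_\tau)|\ge\rho)\le\sqrt{e\pi}.
\]

The drift in (\ref{model}) is $KL$-Lipschitz for the $l_\infty$ norm. Gronwall's inequality gives $\|X'_u-X_u\|_\infty\le2\eta$ for $u\le\tau$, and then
\[
\|X'_\tau-X_\tau-\eta z\|_\infty\le2KL\tau\eta.
\]
Put $\Xi=\sum_j|v_j||X^j_\tau-x_j|$. The mean value theorem, applied to each $\phi_j$, yields
\[
F(X'_\tau)-F(X_\tau)\ge\eta\,\{D(x)-2KL^2\tau-L(\Xi+2\eta)\}.
\]
Moreover $D(X_\tau)\le D(x)+L\Xi$. Hence, if both $|F(X_\tau)|$ and $|F(X'_\tau)|$ are less than $\rho$, then
\[
D(X_\tau)\le\epsilon+(2KL^2\tau+2L\Xi+2L\eta).
\]
Since $E\Xi\le KL\tau+L\sqrt\tau$, the bracket has expectation at most $8L^2\sqrt{K\tau}=\epsilon$. In all cases $D\le L$. We conclude that
\[
E_xD(X_\tau)\le2\epsilon+L(\pi+\sqrt{e\pi})\le2\epsilon+3L\sqrt\pi\le3\epsilon+B\pi.\qedhere
\]
\end{proof}

\subsection{The lower bound for the Hessian}
The next theorem does not require $\Delta$ to be small.

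\begin{thm}\label{compat}
For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $L$ and $\epsilon$, with the following property. If $T\ge CS\log p$ and $n\ge CKS\log p$, then with probability at least $1-1/p$,
\begin{equation}\label{main}
v^\top Vv\ge\frac{c}{K|J|}\,\|v\|_1\Big(\sum_{j\in J}a_j|v_j|-\epsilon\|v\|_1\Big)
\end{equation}
for all $v\in\R^p$ and all $J$ with $1\le|J|\le S$. In particular, for $\epsilon=a/4$, on this event
\[
\kappa^2(J)\ge\frac{ca}{2K}\qquad\text{whenever } |J|\le S \text{ and }\min_{j\in J}a_j\ge a.
\]
\end{thm}
\begin{proof}
We use the notation of Lemma \ref{ball}. Put $N=\lceil\tau/\Delta\rceil$, so that $N/n\le1/n+1/(KT)$. For $s\le S$, put $q=\lceil BL^2/(\epsilon\rho^2)\rceil\le CKs$. Let $\mathcal N_s$ be the set of vectors of $l_1$ norm one which are averages of $q$ signed coordinate vectors. There are at most $\exp(CKS\log p)$ pairs $(v,J)$ with $|J|\le S$ and $v\in\mathcal N_{|J|}$.

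For each pair consider
\[
\zeta_k=D(X_{t_k})-B\,1\{|F(X_{t_k})|\ge\rho\},\qquad N\le k<n.
\]
Then $|\zeta_k|\le B$, and $E[\zeta_k\mid\cF_{t_{k-N}}]\le3\epsilon$ by Lemma \ref{ball} and the Markov property. Apply Lemma \ref{conc} with $x$ a large multiple of $KS\log p$. By the conditions on $T$ and $n$, the deviation term and the contribution $LN/n$ of the indices $k<N$ are both at most $\epsilon$. Thus, with probability at least $1-1/p$, all the pairs satisfy
\begin{equation}\label{net}
\sum_{j\in J}a_j|v_j|\le5\epsilon+B\rho^{-2}\,v^\top Vv.
\end{equation}

Fix an outcome in this event, a set $J$ of size $s$, and any $v$ with $\|v\|_1=1$. Let $\tilde v$ be the average of $q$ independent vectors, each equal with probability $|v_j|$ to $\sign(v_j)$ times the $j$-th coordinate vector. Then $\tilde v\in\mathcal N_s$. Denoting the expectation over $\tilde v$ by $\tilde E$, we have
\[
\tilde E|\tilde v_j|=|v_j|,\qquad\tilde E\,\tilde v^\top V\tilde v\le v^\top Vv+L^2/q.
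\]
Averaging (\ref{net}) over $\tilde v$ gives $\sum_{j\in J}a_j|v_j|\le6\epsilon+CKs\,v^\top Vv$. Replacing $\epsilon$ by $\epsilon/6$ and using homogeneity, we obtain (\ref{main}). For the last assertion, note that $\|v\|_1\le2\|v_J\|_1$ on $C_J$.
\end{proof}

\begin{rem}\label{sharpK}\normalfont
The order $1/K$ is attained. Take $\Theta=-KI$, $\phi_j=\sin$ and $\sigma_j=1$, with independent coordinates which are stationary modulo $2\pi$. It\^o's formula for $\cos X^j$ gives $E\sin^2X^j_t\le1/(2K)$. Taking for $v$ the indicator of $J$, we get $E\kappa^2(J)\le1/(2K)$, while $a_j\ge1-V_{jj}$.

The activity condition cannot be dropped. For fixed $p$ and $\Delta$, with $\Theta=I$, $\sigma_j=1$ and $\phi_j=\tanh$, every coordinate tends to $\pm\infty$. Then $V$ converges to a matrix of rank one whose entries are $\pm1$, and $\kappa(J)\to0$.
\end{rem}

\subsection{The consistency of the Dantzig selector}
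From now on the constants may depend on $K$, $L$ and $a$. Put $\lambda=\sqrt{\log p/T}$ and
\[
\psi_i(\theta)=\frac1T\sum_{k=0}^{n-1}Y_k\,(X^i_{t_{k+1}}-X^i_{t_k}-\Delta\theta^\top Y_k).
\]
The Dantzig selector $\hat\Theta_i$ minimizes $\|\theta\|_1$ subject to $\|\psi_i(\theta)\|_\infty\le C_1\lambda$, where $C_1$ is a sufficiently large constant. We write $u_i=\Theta_i-\hat\Theta_i$.

The increments decompose as $X^i_{t_{k+1}}-X^i_{t_k}=\Delta\Theta_i^\top Y_k+\beta^i_k+r^i_k$, where
\[
\beta^i_k=\sigma_i(W^i_{t_{k+1}}-W^i_{t_k}),\qquad r^i_k=\int_{t_k}^{t_{k+1}}\Theta_i^\top(\phi(X_u)-Y_k)\,du.
\]
Call a sequence $y$ adapted if each $y_k$ is $\cF_{t_k}$-measurable. For such $y$, the exponential inequality for continuous martingales reads
\begin{equation}\label{mart}
P\big(\Delta^{-1}|\langle y,\beta^i\rangle|>Lb\sqrt{2x/T},\ |y|_n\le b\big)\le2e^{-x}.
\end{equation}

\begin{thm}\label{dantzig}
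Let $n\Delta^2\le1$ and $T\ge CS\log p$. With probability at least $1-C/p$, every row such that $a_j\ge a$ for all $j\in J_i$ satisfies
\[
\|u_i\|_1\le CS\lambda,\qquad u_i^\top Vu_i\le CS\lambda^2.
\]
\end{thm}
\begin{proof}
Note that $\Delta\le1/T$, so that $\sqrt\Delta\le2\lambda$ and $n\ge T$. Let $\omega^l_k=\sup_{t_k\le u\le t_{k+1}}|W^l_u-W^l_{t_k}|$. Then
\[
|r^i_k|\le L\Delta\sum_l|\Theta_{il}|\,(KL\Delta+L\omega^l_k).
\]
Apply Lemma \ref{conc} with $N=1$ to $(\omega^l_{k-1})^2$. With probability at least $1-C/p$ we get $\max_l|\omega^l|_n\le C\sqrt\Delta$, and hence
\begin{equation}\label{rbound}
\max_i|r^i|_n\le C\Delta^{3/2}.
\end{equation}
Together with (\ref{mart}) for $y=Y^l$, this shows that $\max_i\|\psi_i(\Theta_i)\|_\infty\le C_1\lambda$ with probability at least $1-C/p$.

On this event $\|\hat\Theta_i\|_1\le\|\Theta_i\|_1$, so that $u_i\in C_{J_i}$ or $u_i=0$. Also $\|Vu_i\|_\infty\le2C_1\lambda$. On the event of Theorem \ref{compat} we obtain
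\[
c\|u_i\|_1^2/S\le u_i^\top Vu_i\le2C_1\lambda\|u_i\|_1,
\]
which gives both bounds.
\end{proof}

\section{The restricted eigenvalue}
Theorem \ref{compat} only gives $RE^2(J)\ge c/S$. To find the true order we add the following conditions, which are in force in Sections 4 and 5.

\begin{assumption}\label{analytic}
\begin{description}
\item[$(i)$] Each $\phi_j$ extends to a holomorphic function on $\{|{\rm Im}\,w|<1/L\}$ which is bounded by $L$.
\item[$(ii)$] $n\Delta^2\le1$ and $T\ge C_0S^3\log p$, where $C_0$ is a sufficiently large constant.
\end{description}
\end{assumption}

Part $(i)$ holds for $\sin$, $\tanh$ and the logistic function.

\subsection{Instruments built from the noise}
For each $j$ we construct a variable of variance about $(\log S)^3$ which is correlated with $\phi_j(X^j_t)$ and almost uncorrelated with all the other regressors. Let $P_t$ and $\cL$ be the semigroup and the generator of $X$, and let $\partial_z$ be the derivative in the direction $z$.

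\begin{lem}\label{poly}
There is $c_0\in(0,1]$ with the following property. Let $m\ge1$ be an integer, $0<h\le c_0/m$, $F=v^\top\phi$, $x\in\R^p$ and $z\in[-1,1]^p$. Then the function
\[
g(t)=P_{h-t}\,\partial_zP_tF(x),\qquad0\le t\le h,
\]
is bounded by $C\|v\|_1$, and it is uniformly within $Ce^{-m}\|v\|_1$ of a polynomial of degree less than $2m$.
\end{lem}
\begin{proof}
For $\varrho\le1/L$, let $[f]_\varrho$ be the supremum of a holomorphic function $f$, in modulus, on $\{w\in\mathbb C^p:\|{\rm Im}\,w\|_\infty<\varrho\}$. Cauchy's estimate on a complex line gives
\[
[\partial_y^kf]_{\varrho-\delta}\le k!\,(\|y\|_\infty/\delta)^k\,[f]_\varrho,\qquad y\in\mathbb C^p,\quad0<\delta<\varrho.
\]
The operator $\sum_j\sigma_j^2\partial_j^2$ is the average of $\partial_y^2$ over $y=(\pm\sigma_1,\ldots,\pm\sigma_p)$. At each point, the first-order part of $\cL$ is a derivative in a direction of $l_\infty$ norm at most $KL$. Hence $[\cL f]_{\varrho-\delta}\le C\delta^{-2}[f]_\varrho$, with $C$ independent of $p$. We apply this $k$ times with $\delta=1/(4Lk)$ and use $k!\ge(k/e)^k$. For small $c_0$ we get
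\begin{equation}\label{cauchy}
\frac{h^k}{k!}[\cL^kf]_{\varrho-1/(4L)}\le(Ckh)^k[f]_\varrho\le e^{-k}[f]_\varrho,\qquad1\le k\le m.
\end{equation}

Iterating Dynkin's formula gives
\begin{equation}\label{taylor}
P_tf=\sum_{k<m}\frac{t^k}{k!}\cL^kf+\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}P_u\cL^mf\,du.
\end{equation}
By Gronwall's inequality, $P_u$ multiplies Lipschitz constants for the $l_\infty$ norm by at most $e^{KLu}$. This proves the bound on $g$. Since $[F]_{1/L}\le L\|v\|_1$, it also follows from (\ref{cauchy}) and (\ref{taylor}) that on $\R^p$
\[
|\partial_zP_tF-f_t|\le Ce^{-m}\|v\|_1,\qquad f_t:=\sum_{k<m}\frac{t^k}{k!}\partial_z\cL^kF.
\]
Furthermore, $[f_t]_{1/(2L)}\le C\|v\|_1$ by (\ref{cauchy}). Applying (\ref{cauchy}) and (\ref{taylor}) to $f_t$, we find that $P_{h-t}f_t(x)$ is within $Ce^{-m}\|v\|_1$ of $\sum_{l<m}(h-t)^l\cL^lf_t(x)/l!$. This is a polynomial in $t$ of degree less than $2m$.
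\end{proof}

Let $m$ be an integer with $C_2\log S\le m\le2C_2\log T$, and put
\[
N=\lfloor c_0/(m\Delta)\rfloor,\qquad h=N\Delta,\qquad\varepsilon_m=me^{-m}+m^5\Delta.
\]
We choose first $C_2$ and then $C_0$ large. Since $\Delta\le1/T$ and $S\le T^{1/3}$, this makes $1/m$, $m^6\Delta$ and $S\varepsilon_m$ smaller than any prescribed constant. In particular, $c_0/(2m)\le h\le c_0/m$.

Let $\mathsf P_l$ be the Legendre polynomials, and put
\[
\chi(t)=\frac1h\sum_{l=0}^{2m-1}(2l+1)\mathsf P_l(1-2t/h),\qquad0\le t\le h.
\]
Integration against $\chi$ evaluates any polynomial of degree less than $2m$ at $0$. We have $\int_0^h\chi^2=\sup|\chi|=4m^2/h$, and therefore $\int_0^h|\chi|\le2m$. Markov's inequality for polynomials gives $\sup|\chi'|\le32m^4/h^2$.

Let $\bar\chi$ be equal to $w_l:=\chi(l\Delta)$ on $((l-1)\Delta,l\Delta]$, $1\le l\le N$, and put $\nu^2=\Delta\sum_lw_l^2$. Then
\begin{equation}\label{weights}
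\sup|\bar\chi-\chi|\le Cm^6\Delta,\qquad cm^3\le\nu^2\le Cm^3,\qquad\Delta\sum_l|w_l|\le Cm.
\end{equation}
Let $\varsigma^j_k\in\{-1,1\}$ be the sign of $\phi_j'(X^j_{t_{k-N}})$, taken to be $1$ at zero. For a sequence $y$ define
\[
(\cH^jy)_k=\varsigma^j_k\sum_{l=1}^Nw_l\,y_{k-l}\quad(N\le k<n),\qquad(\cH^jy)_k=0\quad(k<N).
\]
Our instruments are $Z^j=\cH^j\beta^j$. Write $E_k=E[\,\cdot\mid\cF_{t_{k-N}}]$. Given $\cF_{t_{k-N}}$, the variables $Z^1_k,\ldots,Z^p_k$ are independent, and $Z^j_k$ has the law $N(0,\sigma_j^2\nu^2)$. Define the matrix $G$ by
\[
G_{jl}=\frac1n\sum_{k=N}^{n-1}E_k[Z^j_kY^l_k].
\]

\begin{lem}\label{instr}
There are random numbers $d_1,\ldots,d_p$ such that
\[
\|(G-\diag(d))v\|_1\le C\varepsilon_m\|v\|_1\quad\text{for all }v\in\R^p,
\]
and $\min_jd_j\ge a/(2L^2)$ on $\cA$.
\end{lem}
\begin{proof}
Let $F=v^\top\phi$ and $x=X_{t_{k-N}}$. By It\^o's formula,
\[
F(X_{t_k})=P_hF(x)+\sum_j\sigma_j\int_{t_k-h}^{t_k}\partial_jP_{t_k-u}F(X_u)\,dW^j_u.
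\]
Since $Z^j_k=\varsigma^j_k\sigma_j\int_{t_k-h}^{t_k}\bar\chi(t_k-u)\,dW^j_u$, the It\^o isometry gives
\[
E_k[Z^j_kF(X_{t_k})]=\varsigma^j_k\sigma_j^2\int_0^h\bar\chi(t)\,P_{h-t}\partial_jP_tF(x)\,dt.
\]
For the function $g$ of Lemma \ref{poly}, the properties of $\chi$ and (\ref{weights}) yield
\[
\Big|\int_0^h\bar\chi g-g(0)\Big|\le C\varepsilon_m\|v\|_1,\qquad g(0)=\sum_jz_jv_jE_k\phi_j'(X^j_{t_k}).
\]
Taking the supremum over $z\in[-1,1]^p$, we get
\[
\sum_j\big|E_k[Z^j_kF(X_{t_k})]-\sigma_j^2v_j\varsigma^j_kE_k\phi_j'(X^j_{t_k})\big|\le C\varepsilon_m\|v\|_1.
\]
The first assertion follows with $d_j=\sigma_j^2n^{-1}\sum_{k=N}^{n-1}\varsigma^j_kE_k\phi_j'(X^j_{t_k})$. Finally, $|E_k\phi_j'(X^j_{t_k})-\phi_j'(x_j)|\le C\sqrt h$ and $N/n=h/T$. Hence $|d_j-\sigma_j^2a_j|\le Cm^{-1/2}$, which proves the second assertion.
\end{proof}

\subsection{The lower bound}
\begin{thm}\label{RE}
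With probability at least $P(\cA)-C/p$, every $J$ with $1\le|J|\le S$ satisfies
\[
F_\infty^2(J)\ge RE^2(J)\ge c\,(\log S)^{-3}.
\]
\end{thm}
\begin{proof}
The first inequality is trivial. Take $m=\lceil C_2\log S\rceil$ and $\bar V=n^{-1}\sum_{k=N}^{n-1}E_k[Y_kY_k^\top]$. Bessel's inequality for the conditionally orthogonal variables $Z^j_k$, followed by the Cauchy--Schwarz inequality in $k$, gives
\[
v^\top\bar Vv\ge\frac{\|Gv\|_2^2}{L^2\nu^2}.
\]
For $v\in C_J$ we have $\|v\|_1\le2\sqrt S\|v\|_2$. Since $S\varepsilon_m$ is small, Lemma \ref{instr} shows that $\|Gv\|_2\ge a\|v\|_2/(4L^2)$ on $\cA$. By Lemma \ref{conc}, $\|V-\bar V\|_\infty\le C\lambda$ with probability at least $1-C/p$. On both events,
\[
v^\top Vv\ge(cm^{-3}-CS\lambda)\|v\|_2^2.
\]
As $S\lambda\le(C_0S)^{-1/2}$, the second term is at most half of the first when $C_0$ is large.
\end{proof}

\subsection{A system attaining the bound}
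We let one coordinate drive many others. Group averages of these act as linear filters of the driving signal, and a combination of the filters almost reproduces that signal. Put
\[
f_1(x)=\sin x,\qquad f_k(x)=\sin x+e^{-k}\sin kx\quad(k\ge2).
\]
These functions satisfy Assumptions \ref{basic}$(i)$ and \ref{analytic}$(i)$ with $L=2$. Since $\int_0^{2\pi}|f_k'|\ge\int_0^{2\pi}f_k'\cos=\pi$, they have $I_j=\R$ for $R=\pi$. By Proposition \ref{active}, any system built from them with $K=1$ and $\sigma_j=1$ satisfies $P(\cA)\ge1-2/p$ for an absolute constant $a$. The constants in this subsection are absolute.

\begin{lem}\label{block}
For every $S\ge2$ there are a system (\ref{model}) with at most $S$ coordinates and a vector $v$ with $v_1=\|v\|_\infty=1$ such that
\[
E\,(v^\top\phi(X_t))^2\le C\{(\log S)^{-3}+Se^{-t/2}\},\qquad t\ge0.
\]
In this system $\sigma_j=1$, each $\phi_j$ is one of the $f_k$, each row has at most two nonzero entries, and these have modulus between $1/S$ and $1/2$.
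\end{lem}
\begin{proof}
All initial values are independent and uniform on $[0,2\pi]$. The first coordinate has zero drift and $\phi_1=\sin$. Put $y_t=\sin X^1_t$ and $m=\lfloor(\log S)/44\rfloor$. If $m=0$, this coordinate alone proves the lemma. Otherwise let $\delta=e^{-7m}$ and $M=\lceil\delta^{-6}\rceil$. For each $k\le m$, add $M$ coordinates with coupling function $f_k$, each solving
\[
dU_t=\delta\,(y_t-f_k(U_t))\,dt+dB_t
\]
with its own Brownian motion $B$. There are $1+mM\le e^{44m}\le S$ coordinates, and $1/S\le\delta\le1/2$. Let $A_k(t)$ be the average of $f_k(U_t)$ over the $k$-th group. Write $q_k(t)=e^{-k^2t/2}$ and $(q_k*y)(t)=\int_0^tq_k(t-u)y_u\,du$.

\medskip\noindent\emph{Step 1: the response of a group.}
Let $Q_t$ be the Brownian semigroup on the circle, and let a bar denote the mean over the circle. Write $f=f_k=\sum_l\hat f_l\sin lx$ and $b_u=y_u-f$. For smooth periodic $g$, It\^o's formula for $Q_{t-u}g(U_u)$ gives
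\[
E[g(U_t)\mid X^1]=\bar g+\delta\int_0^tE[(b_u\,Q_{t-u}g')(U_u)\mid X^1]\,du.
\]
We have $\sup|Q_tg'|\le\vartheta(t)\sup|g|$, where $\vartheta(t)$ is the $L^1$ norm of the derivative of the periodic heat kernel. This function is integrable on $(0,\infty)$. We may therefore start from $g=f$ and use the identity three times, with a remainder $O(\delta^3)$ uniformly in $t$ and $k$.

The terms of order $0$ and $1$ vanish, because $f$ is odd and $Q_{t-u}f'$ is even with mean zero. The coefficient of $\delta^2$ is the integral over $0\le w\le u\le t$ of
\[
\overline{b_w\,Q_{u-w}(b_uQ_{t-u}f')'}
=\overline{(Q_{u-w}f')\,b_u\,(Q_{t-u}f')}
=y_u\sum_l\frac{l^2\hat f_l^2}2\,q_l(t-w).
\]
Here we integrated by parts, used the symmetry of $Q_{u-w}$, and used parity again. Integrating in $w$ and $u$, we obtain
\[
E[f_k(U_t)\mid X^1]=\delta^2\Big\{\sum_l\hat f_l^2\,(q_l*y)(t)+O(\delta+te^{-t/2})\Big\}.
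\]
Given $X^1$, the members of a group are independent and identically distributed, and $M^{-1/2}\le\delta^3$. Hence, for $2\le k\le m$,
\begin{equation}\label{filter}
\big\|e^{2k}\delta^{-2}(A_k(t)-A_1(t))-(q_k*y)(t)\big\|_{L^2(P)}\le Ce^{2k}(\delta+te^{-t/2}).
\end{equation}

\medskip\noindent\emph{Step 2: an exponential sum.}
Let $\Lambda=\sum_{k\le m}k^2\ge m^3/3$. Define $\gamma_1,\ldots,\gamma_m$ by the partial fraction expansion
\[
\frac1\Lambda\Big(1-\prod_{k=1}^m\frac{z-k^2/2}{z+k^2/2}\Big)=\sum_{k=1}^m\frac{\gamma_k}{z+k^2/2},
\]
and put $\mu=\sum_k\gamma_kq_k$. Letting $z\to\infty$ shows that $\sum_k\gamma_k=1$. Putting $z=k^2/2$ shows that $\int_0^\infty\mu q_k=1/\Lambda$. Therefore $\int_0^\infty\mu^2=1/\Lambda$. The residues satisfy
\[
|\gamma_k|=\frac{k^2}\Lambda\prod_{l\ne k}\frac{k^2+l^2}{|k^2-l^2|}\le\prod_{l\ne k}\frac{k+l}{|k-l|}\le\frac{k\,(m+k)!}{k!\,k!\,(m-k)!}\le m9^m.
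\]
Consequently $\sum_k|\gamma_k|k^2e^{2k}\le e^{6m}$.

\medskip\noindent\emph{Step 3: the vector $v$.}
Define $v$ by
\[
v^\top\phi(X_t)=y_t-\sum_{k=2}^m\gamma_k\frac{k^2-1}2\,e^{2k}\delta^{-2}(A_k(t)-A_1(t)).
\]
Then $v_1=1$, and the other entries have modulus at most $e^{6m}\delta^{-2}/M\le1$. We have $dy_u=-\frac12y_u\,du+\cos X^1_u\,dW^1_u$. It\^o's formula for $u\mapsto\mu(t-u)y_u$ gives
\[
y_t-\sum_{k=2}^m\gamma_k\frac{k^2-1}2(q_k*y)(t)=\mu(t)y_0+\int_0^t\mu(t-u)\cos X^1_u\,dW^1_u.
\]
Combining this with (\ref{filter}), we find
\begin{align*}
\|v^\top\phi(X_t)\|_{L^2(P)}&\le|\mu(t)|+\Lambda^{-1/2}+Ce^{6m}(\delta+te^{-t/2})\\
&\le C(m^{-3/2}+e^{6m}e^{-t/4}).
\end{align*}
Since $e^{12m}\le S$ and $m\ge(\log S)/88$, the lemma follows.
\end{proof}

\begin{thm}\label{REsharp}
Let $p\ge2S$. There is a system with $K=1$, $L=2$ and $P(\cA)\ge1-2/p$ in which some row $i$ satisfies
\[
E\,RE^2(J_i)\le E\,F_\infty^2(J_i)\le C(\log S)^{-3}.
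\]
\end{thm}
\begin{proof}
Let $J$ be the set of coordinates in Lemma \ref{block}. Add $p-|J|$ coordinates with coupling function $\sin$ and unit noise, whose rows equal $1/S$ on $J$ and $0$ elsewhere. They do not affect the coordinates in $J$. The vector $v$, extended by zero, belongs to $C_J$. It satisfies $E\,v^\top Vv\le C\{(\log S)^{-3}+S/T\}$, and $T\ge S^3$.
\end{proof}

\section{Variable selection and asymptotic normality}
\subsection{A corrected estimator for the drift coefficients}
The instruments $Z^j$ are not observed, so we compute them from the residuals of the Dantzig selector,
\[
e^i_k=X^i_{t_{k+1}}-X^i_{t_k}-\Delta\hat\Theta_i^\top Y_k=\beta^i_k+r^i_k+\Delta u_i^\top Y_k.
\]
Put $\hat Z^j=\cH^je^j$ and $\hat d_j=\langle\hat Z^j,Y^j\rangle$, and define
\[
\tilde\Theta_{ij}=\hat\Theta_{ij}+\frac{\langle\hat Z^j,e^i\rangle}{\Delta\,\hat d_j},
\]
with no correction if $\hat d_j=0$. No inverse of the Hessian has to be estimated.

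\begin{lem}\label{expand}
On an event contained in $\cA$ of probability at least $P(\cA)-C/p$, the following hold for all $i$ and $j$:
\begin{gather*}
\Big|\frac{|Z^j|_n^2}{\sigma_j^2\nu^2}-1\Big|\le C\lambda,\qquad|\hat d_j-d_j|\le C(\varepsilon_m+m\sqrt S\lambda),\\
\big|\hat d_j(\tilde\Theta_{ij}-\Theta_{ij})-\Delta^{-1}\langle Z^j,\beta^i\rangle\big|\le C(mS^{3/2}\lambda^2+S\lambda\varepsilon_m+\nu\sqrt\Delta).
\end{gather*}
\end{lem}
\begin{proof}
We work on $\cA$ and on the events of Theorem \ref{dantzig} and (\ref{rbound}). Each further event used below has probability at least $1-C/p$.

Apply Lemma \ref{conc} to $(Z^j_k)^2$ with $b=C\nu^2$, and to $Z^j_kY^l_k$ with $b=C\nu$. This gives the first assertion, and also
\[
|\langle Z^j,Y^l\rangle-G_{jl}|\le C\nu\sqrt h\,\lambda\le Cm\lambda.
\]
By (\ref{weights}), $|\cH^jy|_n\le Cm\Delta^{-1}|y|_n$ for every sequence $y$. Therefore
\[
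|\hat Z^j-Z^j|_n\le Cm\{\sqrt\Delta+(u_j^\top Vu_j)^{1/2}\}\le Cm\sqrt S\lambda.
\]
In particular $|\hat Z^j|_n\le C\nu$. Using Lemma \ref{instr}, we get
\begin{equation}\label{cross}
|\langle\hat Z^j,Y^l\rangle-d_j1_{\{j=l\}}|\le C(\varepsilon_m+m\sqrt S\lambda),
\end{equation}
which contains the second assertion.

The difference in the third assertion equals $(I)+(II)+(III)$, where
\[
(I)=\sum_{l\ne j}u_{il}\langle\hat Z^j,Y^l\rangle,\quad(II)=\frac{\langle\hat Z^j,r^i\rangle}\Delta,\quad(III)=\frac{\langle\hat Z^j-Z^j,\beta^i\rangle}\Delta.
\]
By (\ref{cross}) and Theorem \ref{dantzig}, $|(I)|\le CS\lambda(\varepsilon_m+m\sqrt S\lambda)$. By (\ref{rbound}), $|(II)|\le C\nu\sqrt\Delta$. For the last term write
\[
\hat Z^j-Z^j=\cH^jr^j+\sum_lu_{jl}\,\Delta\cH^jY^l.
\]
The sequences $\cH^jr^j$ and $\Delta\cH^jY^l$ are adapted, with norms at most $Cm\sqrt\Delta$ and $Cm$ respectively. We apply (\ref{mart}) to each of them with $x=4\log p$. The resulting bounds hold simultaneously in $i,j,l$, so the dependence of $u_j$ on the whole sample does no harm. We obtain
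\[
|(III)|\le Cm\lambda(\sqrt\Delta+\|u_j\|_1)\le CmS\lambda^2.\qedhere
\]
\end{proof}

We write
\[
\alpha_n=\sqrt{\frac{(\log S)^3\log p}{T}}.
\]

\begin{thm}\label{sup}
Take $m=\lceil C_2\log S\rceil$. There is a constant $C_3$ such that, with probability at least $P(\cA)-C/p$,
\[
\|\tilde\Theta-\Theta\|_\infty\le C_3\alpha_n.
\]
If every nonzero entry of $\Theta$ has modulus greater than $2C_3\alpha_n$, then on the same event $\{j:|\tilde\Theta_{ij}|>C_3\alpha_n\}=J_i$ for all $i$.
\end{thm}
\begin{proof}
The quantity $m\sqrt S\lambda\le m/(S\sqrt{C_0})$ is small, so $\hat d_j\ge c$ by Lemmas \ref{instr} and \ref{expand}. By (\ref{mart}) and the bound on $|Z^j|_n$, we have $\Delta^{-1}|\langle Z^j,\beta^i\rangle|\le C\nu\lambda$ for all $i,j$, outside an event of probability at most $C/p$. Since $S^{3/2}\lambda\le1$, $S\varepsilon_m\le1$ and $\sqrt\Delta\le2\lambda$, the remainder in Lemma \ref{expand} is also at most $C\nu\lambda$. Finally $\nu\lambda\le C\alpha_n$. The second assertion follows from the triangle inequality.
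\end{proof}

The empirical variance of $Z^j$ stabilizes whatever the long-time behaviour of $X$ is. This gives a central limit theorem without ergodicity. Let $\hat\sigma_i^2=T^{-1}\sum_{k}(X^i_{t_{k+1}}-X^i_{t_k})^2$.

\begin{thm}\label{clt}
Consider a sequence of models with fixed $K,L,a$ such that
\[
p\to\infty,\qquad n\Delta^2\to0,\qquad S^3(\log p)^2=o(T),\qquad P(\cA)\to1.
\]
Take $m=\lceil C_2\log(S\log p)\rceil$. Then, for any sequence of pairs $(i,j)$,
\[
\frac{\sqrt T\,\hat d_j}{\hat\sigma_i\hat\sigma_j\nu}\,(\tilde\Theta_{ij}-\Theta_{ij})\rightarrow^dN(0,1).
\]
\end{thm}
\begin{proof}
After multiplication by $\sqrt T/\nu$, the remainder in Lemma \ref{expand} is at most
\[
C\Big\{\frac{S^{3/2}\log p}{\sqrt T}+S\sqrt{\log p}\;\varepsilon_m+\sqrt{n\Delta^2}\Big\}.
\]
This tends to zero, because $me^{-m}\le(S\log p)^{-C_2/2}$ and $m^5\Delta\le C(\log T)^5/T$. The normalized main term is
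\[
\frac1{\sigma_i\sigma_j\nu\sqrt T}\sum_kZ^j_k\beta^i_k.
\]
It is the terminal value of a continuous martingale whose quadratic variation $|Z^j|_n^2/(\sigma_j^2\nu^2)$ tends to $1$ in probability. Hence it converges in law to $N(0,1)$. Since the drift is bounded, $|\hat\sigma_i-\Delta^{-1/2}|\beta^i|_n|\le KL\sqrt\Delta$. Thus $\hat\sigma_i/\sigma_i\rightarrow^p1$, and likewise for $j$. Slutsky's theorem completes the proof.
\end{proof}

\subsection{Optimality of the rate}
The rate $\alpha_n$ cannot be improved, even when the path is observed continuously.

\begin{thm}\label{minimax}
There is an absolute constant $c>0$ with the following property. Let $p\ge2S$ and $\theta=c\alpha_n$. There are a function $\phi$, an initial law and a finite family of drift matrices such that, with $\sigma_j=1$:
\begin{description}
\item[$(i)$] every member satisfies our assumptions with $K=1$ and $L=2$, has $I_j=\R$ for $R=\pi$ and all $j$, and has nonzero entries of modulus at least $\theta$;
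\item[$(ii)$] every estimator $\Theta^*$ based on $(X_t)_{t\le T}$ satisfies $P(\|\Theta^*-\Theta\|_\infty\ge\theta/2)\ge1/2$ for some member;
\item[$(iii)$] every estimator of $(J_1,\ldots,J_p)$ based on $(X_t)_{t\le T}$ is wrong with probability at least $1/2$ for some member.
\end{description}
\end{thm}
\begin{proof}
Take the system of Lemma \ref{block}, with index set $J$ and vector $v$. Add $p-|J|$ coordinates with coupling function $\sin$, started at $0$. In $\Theta^{(0)}$, every added row equals $2\theta$ on $J\setminus\{1\}$ and $0$ elsewhere. For $i\notin J$, obtain $\Theta^{(i)}$ from $\Theta^{(0)}$ by adding $\theta v$ to row $i$.

We have $\alpha_n\le(\log S/S)^{3/2}$, so $3S\theta\le1$ for small $c$. Since $v_1=\|v\|_\infty=1$, this proves $(i)$. Looking at the first column, we see that any two of the matrices have different supports and are at $\|\cdot\|_\infty$-distance at least $\theta$.

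Let $P_i$ be the law of the path under $\Theta^{(i)}$. The law of the coordinates in $J$ does not depend on $i$. Girsanov's theorem and Lemma \ref{block} give
\[
{\rm KL}(P_i,P_0)=\frac{\theta^2}2\int_0^TE(v^\top\phi(X_t))^2\,dt\le\frac{C\theta^2T}{(\log S)^3}=Cc^2\log p.
\]
We use the following consequence of \cite[Theorem 2.5]{T}. There is an absolute constant $c'>0$ such that, if $H\ge2$ alternatives satisfy ${\rm KL}(P_i,P_0)\le c'\log H$, then every test among these alternatives and $P_0$ errs with probability at least $1/2$ under one of them. Here $H=p-|J|\ge p/2\ge\sqrt p\ge2$, so the condition holds for small $c$. An estimator violating $(ii)$ or $(iii)$ would give a better test.
\end{proof}

Fix $K\ge1$, $L\ge2$ and $R\ge\pi$, and consider the class of all systems which satisfy Assumptions \ref{basic} and \ref{analytic} and have $I_j=\R$ for all $j$. For $p\ge2S$ and $p\to\infty$, Proposition \ref{active} and Theorems \ref{sup} and \ref{minimax} show that $\alpha_n$ is the exact order of both the minimax entrywise error and the threshold for variable selection over this class.

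\section{Concluding remarks}
In the model (\ref{model}) with bounded row norms, the compatibility condition can fail only through the saturation of individual coordinates. Interaction between the coordinates cannot destroy it. Interaction can make the restricted eigenvalue tend to zero, but for analytic couplings its square decays at worst like $(\log S)^{-3}$, and the same factor determines the entrywise minimax risk.

Some questions remain. The time $T\gtrsim S^3\log p$ required in Sections 4 and 5 has not been optimized, whereas Theorem \ref{compat} needs only $T\gtrsim S\log p$. The tuning of $\tilde\Theta$ uses $K$, $L$, $a$ and the order of $\log S$. The extremal system uses different functions $\phi_j$ at different coordinates, as the model allows, and we do not know the worst case when all of them equal one fixed function such as $\tanh$. We have also not determined the order of the restricted eigenvalue for couplings with only finitely many derivatives.

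\begin{thebibliography}{00}
\bibitem{APP} Amorino, C., Pina, F. and Podolskij, M. (2024). Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.
\bibitem{BIM} Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. arXiv:1011.0415.
\bibitem{BEZ} Borwein, P., Erd\'elyi, T. and Zhang, J. (1994). M\"untz systems and orthogonal M\"untz--Legendre polynomials. {\it Trans. Amer. Math. Soc.} 342, 523--542.
\bibitem{CT} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35, 2313--2351.
\bibitem{CMP} Cio{\l}ek, G., Marushkevych, D. and Podolskij, M. (2020). On Dantzig and Lasso estimators of the drift in a high dimensional Ornstein--Uhlenbeck model. {\it Electron. J. Stat.} 14, 4395--4420.
\bibitem{F} Fujimori, K. (2017). The Dantzig selector for a linear model of diffusion processes. arXiv preprint, September 2017.
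\bibitem{GM} Ga\"iffas, S. and Matulewicz, G. (2019). Sparse inference of the drift of a high-dimensional Ornstein--Uhlenbeck process. {\it J. Multivariate Anal.} 169, 1--20.
\bibitem{HRW} Hall, E.C., Raskutti, G. and Willett, R.M. (2016). Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.
\bibitem{LM} Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. {\it J. Eur. Math. Soc.} 19, 881--904.
\bibitem{MPP} Marushkevych, D., Pina, F. and Podolskij, M. (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.
\bibitem{O} Oliveira, R.I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields} 166, 1175--1194.
\bibitem{SMTJR} Simchowitz, M., Mania, H., Tu, S., Jordan, M.I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. {\it Conference on Learning Theory}, 439--473.
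\bibitem{T} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.
\bibitem{vdGB} van de Geer, S.A. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. {\it Electron. J. Stat.} 3, 1360--1392.
\bibitem{ZZ} Zhang, C.-H. and Zhang, S.S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. Ser. B} 76, 217--242.
\bibitem{ZCMH} Zhang, Z., Chen, Y., Mi, Y. and Hu, G. (2019). Reconstruction of dynamic networks with time-delayed interactions in the presence of fast-varying noises. {\it Phys. Rev. E} 99, 042311.
\end{thebibliography}
\end{document}
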